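# The Sample Threshold of a Gaussian Graphical Model Is Its Colin de Verdière Parameter, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

We determine how many samples are needed to estimate a Gaussian graphical model on a known graph when nothing is assumed about the condition number. Let $G$ be a graph on $n$ vertices and let $m=n+|E(G)|$. We observe $N\ge1$ independent samples from $\mathcal N(0,\Theta^{-1})$, where $\Theta\succ0$ and $\Theta_{ij}=0$ for distinct nonadjacent $i,j$. The error of an estimate is twice the symmetrized Kullback–Leibler divergence,
$$J(\hat\Theta,\Theta)=\operatorname{tr}(\Theta^{-1}\hat\Theta)+\operatorname{tr}(\hat\Theta^{-1}\Theta)-2n,$$
with $J=\infty$ if the estimate is undefined or not positive definite.

The problem of how much data is needed to fit such a model goes back to Dempster and Lauritzen (see [2, 6]). It has mostly been studied through the *maximum likelihood threshold* $\operatorname{mlt}(G)$, the least $N$ for which the maximum likelihood estimator (MLE) exists almost surely [2, 3, 4, 11]. We ask instead when the fit is accurate.

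**Question 1 (bounded error):** For which $N$ does some estimator keep $J$ bounded in probability, uniformly over $\Theta$? Does the MLE need more samples than the best estimator?

**Question 2 (parametric rate):** How large must $N$ be, in terms of $m$, for the MLE to attain its large-sample error $J=O(m/N)$, uniformly over $G$ and $\Theta$?

The first answer is given by $\nu(G)$, the positive semidefinite Colin de Verdière parameter, which we define in Section 2.

**Theorem 1.** *For every graph $G$ there is an integer $N^*(G)$ with*
$$\nu(G)\le N^*(G)\le 8\nu(G)+4$$
*and the following properties.*

*(a) If $N\ge N^*(G)$, the MLE satisfies $\lim_{R\to\infty}\sup_\Theta\mathbb P_\Theta(J>R)=0$.*

*(b) If $N<N^*(G)$, every estimator satisfies $\inf_\Theta\mathbb P_\Theta(J\le R)=0$ for every finite $R$.*

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for every $G$, every $\Theta$ and every $N\ge C\sqrt m$, the MLE exists and satisfies $J\le Cm/N$ with probability at least $1-\delta$.*

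Square lattices and, with high probability, random cubic graphs have $\nu(G)$ of order $\sqrt n$. On these graphs four samples suffice for the MLE to exist [11]. Nevertheless, no estimator has bounded error below $c\sqrt n$ samples, while the MLE attains the parametric rate above $C\sqrt n$. In particular, the requirement $N\ge C\sqrt m$ is optimal up to the constant. Theorem 1 also shows that a bounded number of samples suffices for a class of graphs exactly when the class has bounded treewidth.

Earlier high-dimensional error bounds for penalized likelihood assume bounded eigenvalues or incoherence [19, 20]. Without such assumptions, the graph can be recovered from few samples if its edges are not too weak [18], but this does not control $J$. The minimax total variation rate is known [7], and is informative only when $N$ is at least of order $m$. The condition-free guarantees that we know for smaller $N$ pass through a decomposable supergraph [16], and need more samples than the treewidth. The treewidth of a random cubic graph is of order $n$. The closest works in spirit are [10], which proves condition-free MLE rates for matrix and tensor normal models, and [14], which uses grid minors and ill-conditioned precision matrices to prove lower bounds for the preconditioned Lasso.

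Theorem 1(a) is proved by compactness and gives no rate. We leave open the size of the error when $N$ lies well between $\nu(G)$ and $\sqrt m$.

## 1 Semidefinite formulation

Let $\mathbb S^n$ be the symmetric $n\times n$ matrices with the Frobenius inner product, and let $\|\cdot\|$ be the operator norm. We write $P_K$ for the orthogonal projection onto a subspace $K$ of vectors, $\pi_U$ for the projection onto a subspace $U$ of matrices, and $A^+$ for the pseudoinverse. Limits of subspaces are taken in the Grassmannian, which is compact.

A *model* is a linear subspace $U\subseteq\mathbb S^n$ that contains a positive definite matrix. It is *normalized* if $I\in U$. The matrices supported on the diagonal and the edges of $G$ form the model $U_G$, of dimension $m$. For data $X\in\mathbb R^{n\times N}$ and $S=XX^\top/N$, the MLE minimizes $\langle A,S\rangle-\log\det A$ over positive definite $A\in U$. The next fact is standard convex analysis; see [6] and [2, Lemma 3.9].

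**Fact 3.** *The MLE $\hat A$ exists if and only if no nonzero $\Omega\in U$ satisfies $\Omega\succeq0$ and $\Omega X=0$. In that case $\hat A^{-1}-S\perp U$.*

Let $\operatorname{mlt}(U)\le n$ be the least $N$ for which the MLE exists for almost every $X$.

A linear change of variables replaces $U$ by a *congruent* model $M^\top UM$, with $M$ invertible. It preserves $J$ and commutes with the MLE. So when analyzing the MLE we may assume that $U$ is normalized and the true precision matrix is $I$. Fact 3 then gives $\langle\hat A,S\rangle=n$ and $\operatorname{tr}\hat A^{-1}=\operatorname{tr}S$, and therefore
$$J(\hat A,I)=\operatorname{tr}\hat A+\operatorname{tr}S-2n=\langle\hat A-I,\,I-S\rangle.\tag{1}$$

Let $\mathcal L(G)$ be the closure of the set of normalized models congruent to $U_G$. The threshold in Theorem 1 is
$$N^*(G)=\max_{U\in\mathcal L(G)}\operatorname{mlt}(U).$$

Below the existence threshold, the certificates in Fact 3 can be chosen smoothly.

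**Fact 4.** *If $\operatorname{mlt}(U)>N$, there are a nonempty open set $O\subseteq\mathbb R^{n\times N}$ and a smooth map $\Omega:O\to U$ such that $\Omega(X)\succeq0$, $\operatorname{tr}\Omega(X)=1$, $\Omega(X)X=0$, and the rank of $\Omega(X)$ is constant.*

Indeed, the set of $X$ with a certificate is semialgebraic and has positive measure, so it has nonempty interior. Any semialgebraic choice of trace-one certificate is smooth, with constant matrix rank, on a smaller open set.

## 2 The Colin de Verdière parameter

For a subspace $K\subseteq\mathbb R^n$, let $U|_K$ consist of the restrictions to $K$ of the quadratic forms in $U$, written in an orthonormal basis. We call $U|_K$ a *face* of $U$ if $K\neq0$ is the kernel of a positive semidefinite member of $U$. Let $\nu(U)$ be the largest $r$ for which $\mathbb S^r$ is a face of $U$, or zero if there is none. This number is invariant under congruence. Set $\nu(G)=\nu(U_G)\ge1$.

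The condition $U_G|_K=\mathbb S^r$ is the Strong Arnold Property. Thus $\nu(G)$ is the parameter of Colin de Verdière [5], in van der Holst's version [12], which allows zero entries on edges and is also written $\nu^=(G)$.

**Fact 5.** *The parameter $\nu(G)$ is minor-monotone [5, 12] and is at most the treewidth plus one [15]. If $G$ is $k$-connected, then $\nu(G)\ge k$ [13, 17].*

**Fact 6 (Mader; see [8, Theorem 1.4.3]).** *For an integer $k\ge1$, every graph of average degree at least $4k$ has a $(k+1)$-connected subgraph.*

Counting dimensions gives $\nu(G)\le\sqrt{2m}$. Clearly $\nu(K_r)=r$, and a random cubic graph has a clique minor of order $\sqrt n$ with high probability [9].

For lattices we recall the example of [5]. In the triangular grid with $r$ rows, let $\Omega$ be the sum of $(x_{\rm top}-x_{\rm left}-x_{\rm right})^2$ over the upward triangles. Its kernel is parametrized by the bottom row. On this kernel the coordinates are linear forms supported on the $\binom{r+1}2$ intervals of the bottom row, and their squares span $\mathbb S^r$. The triangular grid is a minor of the $2r\times2r$ square lattice, which therefore has $\nu\ge r$. With Fact 5 and the grid minor theorem, this justifies the consequences stated in the opening.

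### 2.1 Stability

We need the following form of Colin de Verdière's transversality argument for general models.

**Lemma 7.** *(i) If $U_t\to U$ are models, then $\nu(U_t)\ge\nu(U)$ for all large $t$. (ii) Every face $U|_K$ satisfies $\nu(U|_K)\le\nu(U)$.*

*Proof.* For (i), take $\Omega\succeq0$ in $U$ with kernel $K$ and $U|_K=\mathbb S^r$. For $B\in U$ near $\Omega$, let $f_t(B)$ be the Schur complement of $\pi_{U_t}B$ onto $K$. These maps converge in $C^1$ to a map that vanishes at $\Omega$ and has the surjective derivative $B\mapsto B|_K$ there. By the implicit function theorem, $f_t$ has a zero $B_t\to\Omega$.

Then $\pi_{U_t}B_t$ is positive semidefinite, with an $r$-dimensional kernel $K_t\to K$. Surjectivity is an open condition, so $U_t|_{K_t}=\mathbb S^r$ for large $t$.

For (ii), normalize $U$ and let $K=\ker\Omega$ with $0\preceq\Omega\in U$. Since $(I+t\Omega)^{-1/2}\to P_K$ as $t\to\infty$, every limit point $U'$ of $(I+t\Omega)^{-1/2}U(I+t\Omega)^{-1/2}$ satisfies
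$$I\in U'\qquad\text{and}\qquad P_KUP_K\subseteq U'.\tag{2}$$
Hence $I-P_K\in U'$. Adding this matrix to one that certifies $\nu(U|_K)$ shows that $\nu(U|_K)\le\nu(U')$. By (i), $\nu(U')\le\nu(U)$. ∎

## 3 Bounded error

We first prove that $N^*(G)$ has properties (a) and (b), and then compare it with $\nu(G)$.

### 3.1 The threshold is sharp

**Above the threshold.** Let $N\ge N^*(G)$, and let $S$ be the sample covariance of standard Gaussian data. For $U\in\mathcal L(G)$ put
$$\gamma(U)=\min\{\langle A,S\rangle:\ A\in U,\ A\succeq0,\ \operatorname{tr}A=1\}.$$
If $\gamma(U)>0$, the MLE exists, and (1) gives $J\le n/\gamma(U)+\operatorname{tr}S$. So it suffices to show that $\sup_U\mathbb P(\gamma(U)\le1/t)\to0$.

Otherwise there are $\delta>0$ and a sequence $U_t\to U$ in $\mathcal L(G)$ with $\mathbb P(\gamma(U_t)\le1/t)\ge\delta$. With probability at least $\delta$, infinitely many of these events occur. A limit of the corresponding minimizers then shows that $\gamma(U)=0$. This contradicts $\operatorname{mlt}(U)\le N$ and proves (a).

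**Below the threshold.** Take $U\in\mathcal L(G)$ with $\operatorname{mlt}(U)>N$, and let $\Omega$ be as in Fact 4. Draw $u$ from a smooth density with compact support in $O$. Independently draw a standard Gaussian $Z\in\mathbb R^{n\times N}$. Given $u$, the matrix
$$F_\lambda(u,Z)=(I+\lambda\Omega(u))^{-1/2}Z$$
is a data set whose precision matrix has trace $n+\lambda$. We claim that the law of $F_\lambda(u,Z)$ converges in total variation to some law $\mu$ as $\lambda\to\infty$.

Because the rank of $\Omega(u)$ is constant, $F_\lambda$ converges in $C^1$ on compact sets to $F(u,Z)=P_{\ker\Omega(u)}Z$. The identity $F(u,u)=u$ shows that the derivative of $F$ is surjective at $(u,u)$. For fixed $u$ this derivative is polynomial in $Z$, so it is surjective almost everywhere.

Near each point of surjectivity, append coordinates to make $F$ a diffeomorphism, and append the same coordinates to $F_\lambda$. By the change of variables formula, the images of a smooth density supported there converge in $L^1$. A finite partition of unity covers all but an arbitrarily small amount of the mass of $(u,Z)$, which proves the claim.

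Now fix $R$ and an integer $q$. Choose $\lambda_1,\dots,\lambda_q$ so that each data law is within $1/q$ of $\mu$ and the intervals
$$\mathcal I_i=\Big[\frac{n+\lambda_i}{2(R+2)},\ 2(R+2)(n+\lambda_i)\Big]$$
are disjoint. Choose a normalized model $U'$ congruent to $U_G$ and close to $U$, and project each $I+\lambda_i\Omega(u)$ onto $U'$. If $U'$ is close enough, the projections are positive definite, their traces change by a factor less than two, and each data law moves by at most $1/q$.

The inequality $J(\hat A,A)\le R$ implies $A/(R+2)\preceq\hat A\preceq(R+2)A$. Under the $i$th prior, success therefore requires $\operatorname{tr}\hat A\in\mathcal I_i$. These events are disjoint, so one has probability at most $1/q$ under $\mu$. Its probability under the corresponding prior is at most $3/q$. Since $q$ is arbitrary, this proves (b).

### 3.2 Comparison with $\nu(G)$

If $\mathbb S^r$ is a face of $U_G$, then (2) gives a member of $\mathcal L(G)$ that contains $vv^\top$ for every $v$ in an $r$-dimensional space. When $N<r$, some such $v\ne0$ is orthogonal to all the samples. Hence $N^*(G)\ge\nu(G)$.

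For the upper bound, put $N=N^*(G)-1$, which we may assume is at least $2$. We will find an iterated face of $U_G$ with many parameters per variable, and degenerate it to the model of a dense graph.

Let $\mathcal F$ be the family of models obtained from $U_G$ by repeatedly taking congruences and faces. Every $F\subseteq\mathbb S^r$ in $\mathcal F$ has two properties.

1. It satisfies $\nu(F)\le\nu(G)$, by Lemma 7.
2. It contains the squares of $r$ independent linear forms, because the coordinate functions span the dual of any subspace.

Let $\mathcal W$ consist of the limits of normalized members of $\mathcal F$. It contains $\mathcal L(G)$ and is closed under limits. It is also closed under $W\mapsto\Psi^{-1/2}W\Psi^{-1/2}$ for positive definite $\Psi\in W$, as one sees by projecting $\Psi$ onto the approximating models.

A *witness of size $r$* is a triple $(W,\Omega,T)$ with the following parts.

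- $W\subseteq\mathbb S^r$ is a member of $\mathcal W$.
- $\Omega\in W$ is positive semidefinite, with kernel $K$.
- $T$ is a linear space of maps $K\to\mathbb R^\rho$, for some $\rho\ge1$, such that $\dim T\ge N\rho$ and $\varphi^\top\varphi\in W|_K$ for all $\varphi\in T$.

**Lemma 8.** *There is a witness with $\Omega=0$ in which the maps in $T$ have trivial common kernel, and $\dim(P_YT)\ge N\dim Y$ for every subspace $Y\subseteq\mathbb R^\rho$.*

*Proof.* **A witness exists.** Apply Fact 4 to some $W\in\mathcal L(G)$ with $\operatorname{mlt}(W)>N$. Fix $X\in O$, and let $\Omega=\Omega(X)$ have rank $\rho$ and kernel $K$. For a direction $\dot X$, expand
$$\Omega(X+s\dot X)=\Omega+s\Omega_1+s^2\Omega_2+o(s^2).$$
Let $\varphi:K\to\operatorname{range}\Omega$ be the restriction of $(\Omega^+)^{1/2}\Omega_1$. It depends linearly on $\dot X$, so these maps form a linear space $T$.

Since the rank is constant, the Schur complement onto $K$ vanishes identically in $s$. Its second-order term gives $\varphi^\top\varphi=\Omega_2|_K\in W|_K$. Differentiating $\Omega(X)X=0$ gives $\varphi X=-\Omega^{1/2}\dot X$, so $\dim T\ge N\rho$.

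**Every witness of minimum size has $\Omega=0$.** Suppose $\Omega\ne0$, and take normalized $W_t\in\mathcal F$ with $W_t\to W$. Consider the dual pair of semidefinite programs
$$\min\{\langle P_K,A\rangle:\ A\in W_t,\ A\succeq0,\ \operatorname{tr}A=1\},\tag{P}$$
$$\max\{s:\ Q\succeq0,\ Q+sI-P_K\perp W_t\}.\tag{D}$$
Program (P) has a compact feasible set containing $I/r\succ0$. So both optima are attained, with a common value $s_t\ge0$ and solutions satisfying $A_tQ_t=0$. Testing (P) on a small perturbation of $\Omega/\operatorname{tr}\Omega$ shows that $s_t\to0$. Also $\operatorname{tr}Q_t=\dim K-rs_t$, so $Q_t$ is bounded and eventually nonzero.

Pass to a subsequence along which $Q_t\to Q$, $\ker A_t\to K'$, and the faces $W_t|_{\ker A_t}$ converge to some $W'\in\mathcal W$. Then
$$\dim K'<r,\qquad W|_{K'}\subseteq W',\qquad Q-P_K\perp W.$$
In particular $\langle\Omega,Q\rangle=0$, so the range of $Q$ lies in $K\cap K'$. For nonzero $\varphi\in T$, choose $B\in W$ with $B|_K=\varphi^\top\varphi$. Then
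$$\operatorname{tr}(\varphi Q\varphi^\top)=\langle B,Q\rangle=\langle B,P_K\rangle>0.$$
Thus restriction to $K\cap K'$ is injective on $T$. The triple $(W',\Omega|_{K'},T|_{K\cap K'})$ is a smaller witness, a contradiction.

**Every witness of minimum size has trivial common kernel.** Let $H\in W$ be the sum of $\varphi^\top\varphi$ over a basis of $T$, so that $\ker H$ is the common kernel. Put $M_\lambda=(I+\lambda H)^{-1/2}$. As $\lambda\to\infty$,
$$M_\lambda^2\to P_{\ker H},\qquad \sqrt\lambda\,\varphi M_\lambda\to\varphi':=\varphi(H^+)^{1/2}.$$
A limit point $W'\in\mathcal W$ of $M_\lambda WM_\lambda$ therefore contains $P_{\ker H}$ and every $\varphi'^\top\varphi'$. The map $\varphi\mapsto\varphi'$ is injective, and each $\varphi'$ vanishes on $\ker H$. This gives a witness of the same size with $\Omega=P_{\ker H}$. By the previous step, $\ker H=0$.

**The projection bound.** Among witnesses of minimum size, choose one with minimum $\rho$. For a nonzero proper subspace $Y$, the maps in $T$ with range in $Y^\perp$ form a space of dimension less than $N\dim Y^\perp$. They are the kernel of $\varphi\mapsto P_Y\varphi$, so $\dim(P_YT)\ge N\dim Y$. The cases $Y=0$ and $Y=\mathbb R^\rho$ are immediate. ∎

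The next lemma is a matrix analogue of Castelnuovo's classical count of the quadrics containing a variety.

**Lemma 9.** *Let $j\ge1$ be an integer, and let $T$ be a linear space of maps $\mathbb R^r\to\mathbb R^\rho$ with trivial common kernel. Suppose that $\dim(P_YT)\ge2j\dim Y$ for every subspace $Y$. If a subspace $W\subseteq\mathbb S^r$ contains $\varphi^\top\varphi$ for all $\varphi\in T$, then $\dim W\ge jr/2$.*

*Proof.* For $K\subseteq\mathbb R^r$ put
$$a(K)=\dim W|_K,\qquad b(K)=\dim\{BP_K:B\in W\}.$$
Both functions are monotone, vanish at $0$, and equal $\dim W$ at $\mathbb R^r$. We show that every $K\ne0$ has a proper subspace $K'$ on which $a$ or $b$ is smaller by at least $j(\dim K-\dim K')$. Iterating from $\mathbb R^r$ down to $0$ then gives $2\dim W\ge jr$.

Let $Y\ne0$ be the span of the spaces $\varphi(K)$ for $\varphi\in T$. By polarization, $W$ contains $\varphi^\top\psi+\psi^\top\varphi$ for all $\varphi,\psi\in T$.

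*Case 1: $\dim T|_K>j\dim Y$.* For every $X\in K^j$, the evaluation map $\varphi\mapsto\varphi X$ from $T|_K$ to $Y^j$ has a nonzero kernel. Choose $X$ where its rank is largest, and a nonzero $\varphi\in T|_K$ with $\varphi X=0$. The kernels vary smoothly near $X$. So for every $\dot X\in K^j$ there is $\dot\varphi\in T|_K$ with $\dot\varphi X=-\varphi\dot X$.

The forms $B=\varphi^\top\dot\varphi+\dot\varphi^\top\varphi$ lie in $W|_K$ and restrict to zero on $K'=\ker\varphi\subsetneq K$. They satisfy $BX=-\varphi^\top\varphi\dot X$, so they span a space of dimension at least $j\operatorname{rank}\varphi$. This is the required decrease in $a$.

*Case 2: $\dim T|_K\le j\dim Y$.* Let $T_0$ consist of the maps in $T$ that vanish on $K$. It has codimension at most $j\dim Y$, so $\dim(P_YT_0)\ge j\dim Y$. Choose a minimal nonzero $Y_1\subseteq Y$ for which
$$T_1=\{\sigma\in P_YT_0:\ \operatorname{range}\sigma\subseteq Y_1\}$$
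has dimension at least $j\dim Y_1$. As at the end of Lemma 8, minimality gives $\dim(P_{Y_2}T_1)\ge j\dim Y_2$ for all $Y_2\subseteq Y_1$.

Choose $\varphi\in T$ with $Y_2:=P_{Y_1}\varphi(K)\ne0$. The subspace $K'=K\cap\ker(P_{Y_1}\varphi)$ has codimension $\dim Y_2$ in $K$. For $\psi\in T_0$ with $\sigma=P_Y\psi\in T_1$, the matrix $B=\varphi^\top\psi+\psi^\top\varphi$ satisfies
$$Bx=\sigma^\top P_{Y_1}\varphi x\qquad\text{for all }x\in K.$$
Hence $BP_{K'}=0$, while $BP_K$ determines $P_{Y_2}\sigma$. Therefore $b(K)-b(K')\ge j\dim Y_2$. ∎

We can now finish the proof of Theorem 1. Lemmas 8 and 9, with $j=\lfloor N/2\rfloor$, give $W\subseteq\mathbb S^r$ in $\mathcal W$ with $\dim W\ge jr/2$. Since $W$ is a limit of members of $\mathcal F$, some $F\subseteq\mathbb S^r$ in $\mathcal F$ has the same dimension. By property 2, after a congruence $F$ contains all diagonal matrices.

Let $M_t=\operatorname{diag}(t^{2^i})_{i\le r}$. The exponents $2^i+2^l$ for $i\le l$ are distinct. Take a basis of $F$ in echelon form, with the matrix positions ordered by these exponents. As $t\to\infty$, the space $M_tFM_t$ converges to the span of the leading positions of this basis. The limit contains the diagonal matrices, so it equals $U_{G'}$ for a graph $G'$ on $r$ vertices.

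We have $r+|E(G')|\ge jr/2$, so $G'$ has average degree at least $j-2$. Lemma 7 and property 1 give $\nu(G')\le\nu(F)\le\nu(G)$. By Facts 5 and 6, this forces $j-2<4\nu(G)$. Hence
$$N^*(G)=N+1\le2j+2\le8\nu(G)+4.\qquad∎$$

## 4 The parametric rate

We turn to Question 2. The proof uses only that the model has dimension $m\ge n$. We separate about $\sqrt m$ directions in which overfitting may concentrate, and control the others with a weighted matrix concentration bound.

### 4.1 A weighted Wishart bound

Let $X=\sum_ig_iX_i$ be a $d_1\times d_2$ matrix, with fixed $X_i$ and independent standard Gaussians $g_i$. Put
$$\sigma(X)^2=\max\{\|\mathbb EXX^\top\|,\|\mathb EX^\top X\|\},\qquad v(X)=\max_{|c|=1}\Big\|\sum_ic_iX_i\Big\|_F.$$
The noncommutative Khintchine inequality and its refinement by Bandeira, Boedihardjo and van Handel [1] state that
$$\mathbb E\|X\|\lesssim\sigma(X)\log^{1/2}(d_1+d_2),\qquad \mathbb E\|X\|\lesssim\sigma(X)+v(X)\log^{3/2}(d_1+d_2).\tag{3}$$
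In this subsection, $\lesssim$ hides absolute constants.

**Lemma 10.** *Let $m\ge2$ and $\sqrt m\le N\le m^2$. Let $W\subseteq\mathbb S^p$ be a subspace with orthonormal basis $(E_a)$, where $p\le m$ and $\dim W\le m$. Set*
$$\beta=m^{1/4}N^{1/2},\qquad V=\sum_aE_a^2,\qquad D=\beta I+(N/\beta)V.$$
*Let $\Gamma$ be a centered Gaussian matrix with $p$ rows and at most $N$ columns, whose entries have covariance matrix at most the identity. Then $H=\pi_W(\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top)$ satisfies*
$$\mathbb E\|H\|_F^2\le2mN,\qquad \mathbb E\|D^{-1/2}HD^{-1/2}\|\lesssim1.$$

*Proof.* Pad $\Gamma$ to $N$ columns, and add an independent centered Gaussian matrix so that the sum is standard. The original $H$ is the conditional expectation of the new one given $\Gamma$. By Jensen's inequality, we may assume that $\Gamma$ is standard. The first bound then follows from $\operatorname{Var}\langle E_a,\Gamma\Gamma^\top\rangle=2N$.

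Put $C_a=D^{-1/2}E_aD^{-1/2}$ and $\Phi(X)=\sum_a\langle E_a,X\rangle C_a$. Since $D\succeq\beta I$,
$$\Big\|\sum_ac_aC_a\Big\|_F\le\frac{|c|}\beta,\qquad \sum_aC_a^2\preceq\frac{D^{-1/2}VD^{-1/2}}\beta\preceq\frac IN.\tag{4}$$
Let $\Gamma'$ be an independent copy of $\Gamma$. Jensen's inequality, followed by rotating the pair by $45^\circ$, gives
$$\mathbb E\|\Phi(\Gamma\Gamma^\top-NI)\|\le\mathbb E\|\Phi(\Gamma\Gamma^\top-\Gamma'\Gamma'^\top)\|=2\,\mathbb E\|\Phi(\Gamma\Gamma'^\top)\|.$$

Let $\Pi$ project onto the eigenvectors of $V$ with eigenvalue at most $m^{3/4}$. As $\operatorname{tr}V\le m$, the rank of $I-\Pi$ is at most $m^{1/4}\le N$. Write
$$\Gamma\Gamma'^\top=\Gamma\Gamma'^\top(I-\Pi)+(I-\Pi)\Gamma\Gamma'^\top\Pi+\Pi\Gamma\Gamma'^\top\Pi.$$

Given $\Gamma'$, the first term is Gaussian with covariance at most $\|(I-\Pi)\Gamma'\|^2$ times the identity, and $\mathbb E\|(I-\Pi)\Gamma'\|\lesssim\sqrt N$. By Jensen's inequality, (3) and (4), the expected norm of its image under $\Phi$ is at most a constant times
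$$\sqrt N\,\mathbb E\Big\|\sum_ag_aC_a\Big\|\lesssim1+m^{-1/4}\log^{3/2}m\lesssim1.$$
Conditioning on $\Gamma$ gives the same bound for the second term.

For the third term put $E_a'=\Pi E_a\Pi$. The Gram matrix of the $E_a'$ is at most the identity, and $\sum_aE_a'^2\preceq m^{3/4}I$. Given $\Gamma'$, the matrix $X=\Phi(\Pi\Gamma\Gamma'^\top\Pi)$ is Gaussian with $\sigma(X)=\|M_1\|$ and $v(X)\le\|M_2\|/\beta$, where
$$M_1=\sum_a\operatorname{vec}(E_a'\Gamma')\otimes C_a$$
and $M_2$ has columns $\operatorname{vec}(E_a'\Gamma')$. Both are Gaussian matrices, with dimensions polynomial in $m$.

For $M_2$ we have $\mathbb EM_2^\top M_2\preceq NI$ and $\mathbb EM_2M_2^\top=I_N\otimes\sum_aE_a'^2$. Thus (3) gives
$$\mathbb E\|M_2\|\lesssim(\sqrt N+m^{3/8})\log^{1/2}m.$$
For $M_1$ we have
$$\mathbb EM_1^\top M_1=N\sum_{a,b}\langle E_a',E_b'\rangle C_aC_b\preceq I,\qquad \mathbb EM_1M_1^\top=I_N\otimes\Big(\sum_aE_a'\otimes C_a\Big)^2.$$
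By (4), $\|\sum_aE_a'\otimes C_a\|_F\le\sqrt m/\beta\le1$, so $\sigma(M_1)\le1$. Also $v(M_1)^2\le\beta^{-2}\|\sum_aE_a'^2\|\le m^{-1/4}$. Hence $\mathbb E\|M_1\|\lesssim1$. A last application of (3) yields
$$\mathbb E\|X\|\lesssim\mathbb E\|M_1\|+\frac{\mathbb E\|M_2\|}\beta\log^{3/2}m\lesssim1+(m^{-1/4}+m^{-1/8})\log^2m\lesssim1.\qquad∎$$

### 4.2 Error analysis

Let $U$ be a normalized model congruent to $U_G$, with true precision matrix $I$. For $\Delta\in U$ with $\Delta\succeq-I$, write $\Delta=A+B$, where $A$ is the positive part of $\Delta-I$. Then $A\succeq0$ and $\|B\|\le1$, although neither matrix need lie in $U$.

For a large constant $\kappa$, set
$$\psi(\Delta)=\|B\|_F^2+2\operatorname{tr}A,\qquad L=\frac{\kappa m}N,\qquad \varepsilon=\frac{m^{1/4}}{\sqrt N}+\frac1{\sqrt\kappa}.$$
We take $C$ and $\kappa$ large enough that $\varepsilon\le1$.

**Lemma 11.** *There is a constant $c_\delta$, depending only on $\delta$, such that with probability at least $1-\delta$,*
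$$\max\{\langle\Delta,I-S\rangle:\ \Delta\in U,\ \Delta\succeq-I,\ \psi(\Delta)\le L\}\le c_\delta\sqrt\varepsilon\,L.$$

*Proof.* We apply Markov's inequality to a fixed number of nonnegative random variables and work on the event where all the resulting bounds hold. Accordingly, $\lesssim$ now hides constants depending only on $\delta$. Note that $\sqrt{Lm/N}\le\varepsilon L$.

If $N\ge m^2$, use $\|\Delta\|_F\le\sqrt L+L$ and $\mathbb E\|\pi_U(S-I)\|_F^2=2m/N$. The maximum is then $\lesssim(\sqrt L+L)\sqrt{m/N}\lesssim\sqrt\varepsilon\,L$, because $\sqrt{m/N}\le N^{-1/4}\le\sqrt\varepsilon$.

Now suppose $N<m^2$, and let $\Delta=A+B$ be a measurable maximizer. Split $\mathbb R^n$ into the top $k=\min\{n,\lceil\sqrt m\rceil\}$ eigendirections of $\mathbb EA$ and their orthogonal complement, indexed by $1$ and $2$. This splitting is deterministic, so the corresponding data blocks $Z_1,Z_2$ are independent standard Gaussian matrices. Since $\operatorname{tr}\mathbb EA\le L$,
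$$\mathbb E\langle A_{22},R\rangle\le\frac L{\sqrt m}\operatorname{tr}R\qquad\text{for every fixed }R\succeq0.\tag{5}$$
If $k=n$, only the first of the following three estimates is needed.

**The first diagonal block.** We have $\|S_{11}-I\|\lesssim\sqrt{k/N}$ and $\|S_{11}-I\|_F\lesssim k/\sqrt N$. Pairing these bounds with $A_{11}$ and $B_{11}$ respectively gives $|\langle\Delta_{11},I-S_{11}\rangle|\lesssim\varepsilon L$.

**The second diagonal block.** Apply Lemma 10 to $W=\{M_{22}:M\in U\}$. By (5),
$$\mathbb E\langle A_{22},D\rangle\le\beta L+(N/\beta)L\sqrt m=2\beta L.$$
For a matrix $\Gamma$ as in that lemma, we therefore have
$$
\begin{aligned}
|\langle\Delta_{22},\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top\rangle|&=|\langle A_{22}+B_{22},H\rangle|\\
&\le\|D^{-1/2}HD^{-1/2}\|\,\langle A_{22},D\rangle+\sqrt L\,\|H\|_F\lesssim N\varepsilon L.
\end{aligned}\tag{6}
$$
No independence between $\Delta$ and $\Gamma$ is used here. Taking $\Gamma=Z_2$ gives $|\langle\Delta_{22},I-S_{22}\rangle|\lesssim\varepsilon L$.

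**The off-diagonal block.** Let $\pi$ be the projection onto $\{M_{21}:M\in U\}$, and let $(F_a)$ be an orthonormal basis of this space. Put
$$R=\sum_aF_aF_a^\top,\qquad \Gamma=\frac{\pi(Z_2Z_1^\top)}{\|Z_1\|},\qquad \bar R=\mathbb E[\Gamma\Gamma^\top\mid Z_1].$$
Given $Z_1$, the matrix $\Gamma$ is centered Gaussian with covariance at most $\pi$. Hence $\bar R\preceq R$. As $\operatorname{tr}R\le m$, we also have $\|\Gamma\|_F^2\lesssim m$.

Lemma 10 applies conditionally on $Z_1$, with the same $D$, so (6) holds with $\bar R$ in place of $\mathbb E\Gamma\Gamma^\top$. Using (5) and $\|B\|\le1$, we obtain
$$
\begin{aligned}
\langle A_{22},\Gamma\Gamma^\top\rangle&=\langle A_{22},\bar R\rangle+\langle\Delta_{22},\Gamma\Gamma^\top-\bar R\rangle-\langle B_{22},\Gamma\Gamma^\top-\bar R\rangle\\
&\lesssim L\sqrt m+N\varepsilon L+m\lesssim N\varepsilon L.
\end{aligned}
$$
Because $A\succeq0$, the Cauchy–Schwarz inequality gives $\langle A_{21},\Gamma\rangle^2\le\operatorname{tr}(A_{11})\langle A_{22},\Gamma\Gamma^\top\rangle$. Since $\|Z_1\|\lesssim\sqrt N$,
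$$|\langle\Delta_{21},S_{21}\rangle|=\frac{\|Z_1\|}N|\langle A_{21}+B_{21},\Gamma\rangle|\lesssim\frac{\sqrt{N\varepsilon}\,L+\sqrt{Lm}}{\sqrt N}\lesssim\sqrt\varepsilon\,L.$$
Adding the blocks proves the lemma. ∎

To finish the proof of Theorem 2, choose $\kappa$ and $C\ge\kappa$ so large that $N\ge C\sqrt m$ implies $c_\delta\sqrt\varepsilon<1/4$. For $\Delta\succ-I$, the objective of the MLE at $I+\Delta$, minus its value at $I$, is
$$f(\Delta)=\operatorname{tr}\Delta-\log\det(I+\Delta)-\langle\Delta,I-S\rangle.$$
The scalar $x-\log(1+x)$ is at least $x^2/4$ on $(-1,1]$ and at least $(2x-1)/4$ on $[1,\infty)$. Summing over eigenvalues gives
$$f(\Delta)\ge\psi(\Delta)/4-\langle\Delta,I-S\rangle.$$

On the event of Lemma 11, $f$ is therefore positive wherever $\psi=L$. Since $f$ is convex and $f(0)=0$, it is positive wherever $\psi\ge L$. It also tends to infinity as $I+\Delta$ becomes singular within a bounded set. So a minimizer $\hat\Delta$ exists and has $\psi(\hat\Delta)<L$. By (1) and Lemma 11,
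$$J=\langle\hat\Delta,I-S\rangle<L/4\le Cm/N.\qquad∎$$
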